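# Connectedness of Efficient Solutions up to a Factor: Sharp Constants in Multiple Objective Combinatorial Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The efficient set of a multiple objective combinatorial optimization problem need not be connected, even if weakly efficient solutions are added. We determine how far dominance has to be relaxed. For sum objectives with positive coefficients, and with adjacency given by the edges of the underlying 0/1-polytope, we ask for the smallest α such that any two efficient solutions are joined by a path on which no solution can be improved by more than a factor α in all objectives at once. For biobjective minimization the worst case is exactly the plastic number 1.3247…, the real root of α³ = α + 1. For maximization with p objectives it is exactly p. Both values are approached by traveling salesman problems on suitable digraphs.

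We also treat an unrestricted number of objectives, when feasible solutions have at most m elements and a step may consist of r < m moves. For maximization the worst case is exactly m/r. For minimization with m = qr it is the root in (1, 2) of $\alpha^{q-2}(2-\alpha)=1/2$. These values are approached by path, spanning tree and knapsack problems.

**Keywords:** Multiple objective combinatorial optimization; connectedness; adjacency; approximate efficiency; neighborhood search

## 1 Introduction and problem formulation

A neighborhood search that keeps only efficient solutions can miss part of the efficient set of a multiple objective combinatorial optimization (MOCO) problem. Gorski et al. (2011) showed this for most classical problem classes. They also showed that keeping the weakly efficient solutions is not enough. The natural next step is to keep every solution that is dominated only by a small margin. This article determines the margin that is needed.

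A *MOCO problem* consists of a finite set $E$, a nonempty family $X$ of nonempty subsets of $E$, and coefficients $c:E\to\mathbb R^p_{>0}$ with $p\ge2$. For $A\subseteq E$ let $f(A)=\sum_{e\in A}c(e)$. Either all components of $f$ are minimized over $X$, or all are maximized. Sets are identified with their incidence vectors. Between vectors, $\le$ and $<$ are meant in every component. A feasible solution is *efficient* if no feasible solution is at least as good in all objectives and better in one.

Two feasible solutions are *adjacent* if they span an edge of $P=\operatorname{conv}(X)$. This is the MILP-based adjacency of Gorski et al. (2011). The *distance* of two solutions is the length of a shortest edge path between them in $P$.

**Definition 1.1** *Let $\alpha\ge1$. A solution $y\in X$ is α-dominated by $z\in X$ if $\alpha f(z)<f(y)$ in a minimization problem, or $f(z)>\alpha f(y)$ in a maximization problem. If no such $z$ exists, $y$ is α-efficient.*

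The 1-efficient solutions are the weakly efficient ones. Every α-dominated solution is α-dominated by an efficient solution.

**Definition 1.2** *For an integer $r\ge 1$, the graph $\mathcal G_r(\alpha)$ has the α-efficient solutions as vertices, two of them being joined if their distance is at most $r$. The connection factor $\kappa_r$ is the smallest $\alpha\ge1$ for which all efficient solutions lie in one component of $\mathcal G_r(\alpha)$.*

Consider an exhaustive search with radius $r$ that starts at an efficient solution and discards only solutions known to be α-dominated. If $\alpha\ge\kappa_r$, it finds the whole efficient set.

### Literature review

The *supported* solutions, which optimize a weighted sum with positive weights, induce a connected subgraph of the graph of $P$. This goes back to Isermann (1977) and has recently been used algorithmically by Bachtler et al. (2026).

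Ehrgott and Klamroth (1997) found shortest path and spanning tree problems with a non-connected efficient set. Gorski et al. (2011) added knapsack, unconstrained and assignment problems. Their Proposition 3.2 on weakly efficient paths is the result closest to ours. In our terms, their example shows that $\alpha=1$ does not suffice. Positive results are known for special coefficients, for instance for biobjective matroid problems with one binary objective (Gorski et al., 2023). Liefooghe et al. (2013) studied connectedness experimentally.

Multiplicative relaxations of dominance are standard in approximation (Papadimitriou and Yannakakis, 2000). Bazgan et al. (2022) showed that in biobjective minimization every solution is approximated by a supported one with factors (1, 2) or (2, 1), and that nothing similar holds for maximization. Such results concern covering the objective vectors, not reaching the efficient solutions themselves. In single objective reconfiguration, Ito et al. (2011) obtained a factor 2 for set covers by moving inside the union of two solutions, an idea that we also use. We know of no published determination of the constants below.

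### Contribution of this work

Let $\rho=1.3247\ldots$ be the real root of $\rho^3=\rho+1$. For an integer $q\ge2$, the function $a^{q-2}(2-a)$ is log-concave on $(0,2)$. It equals 1 at $a=1$, is at least $1/2$ at $a=3/2$, and vanishes at $a=2$. Hence there is a unique $\alpha_q\in[3/2,2)$ with
$$\alpha_q^{\,q-2}(2-\alpha_q)=\tfrac12, \tag{1}$$
and the function exceeds $1/2$ on $[1,\alpha_q)$. The first values are $\alpha_2=3/2$, $\alpha_3=1+1/\sqrt2$ and $\alpha_4\approx1.855$, and $\alpha_q\to2$.

We determine the following suprema.

| Problem class | Quantity | Supremum | Theorem |
|---|---|---|---|
| minimization, two objectives | $\kappa_1$ | $\rho$ | 3.1 |
| maximization, $p$ objectives | $\kappa_1$ | $p$ | 3.2 |
| minimization, any $p$, at most $qr$ elements per solution | $\kappa_r$ | $\alpha_q$ | 4.1 |
| maximization, any $p$, at most $m$ elements per solution, $m>r$ | $\kappa_r$ | $m/r$ | 4.2 |

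Section 2 collects the polyhedral tools. Section 3 proves the first two lines and realizes them by traveling salesman problems. Section 4 proves the last two lines, using path, tree and knapsack examples with many objectives. Section 5 names what remains open.

## 2 Basic properties of the MILP-based adjacency

We use two standard facts. The graph of a polytope is connected, and a vertex that does not minimize a linear function has a neighbor of smaller value. For $x,z\in X$, the solutions $y$ with $x\cap z\subseteq y\subseteq x\cup z$ are the vertices of a face of $P$, denoted by $F(x,z)$.

**Lemma 2.1** *For $x,z\in X$ and $A\subseteq E$, the face $F(x,z)$ has a vertex $y$ with $y\cap A=z\cap A$ at distance at most $|A|$ from $x$.*

*Proof:* The number of elements of $A$ on which $y$ and $z$ differ is an affine function of $y$. It is integral on vertices, at most $|A|$ at $x$, and zero at $z$. Follow improving edges of $F(x,z)$ from $x$. □

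**Lemma 2.2** *Let $x$ and $z$ lie in different components of $\mathcal G_1(\alpha)$. Then there are $\theta\in[0,1]$ and a random α-dominated vertex $y$ of $F(x,z)$ with $\mathbb E\,y=(1-\theta)x+\theta z$.*

*Proof:* Let $D$ be the set of α-dominated vertices of $F(x,z)$. It meets every edge path from $x$ to $z$ in this face. Suppose that $\operatorname{conv}(D)$ misses the segment $[x,z]$. Then some linear function is larger at every point of $D$ than at both $x$ and $z$. Descend from $x$ and from $z$ to the face of $F(x,z)$ on which this function is minimal, and join the two endpoints within that face. The resulting walk avoids $D$, a contradiction. □

All lower bounds use the following criterion.

**Lemma 2.3** *Let $\alpha\ge 1$. Suppose that for some nonnegative coefficients a solution $x\in X$ has these properties:*

- *(I1) Every other solution is strictly worse than $x$ in some objective.*
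- *(I2) Some solution is strictly better than $x$ in some objective.*
- *(I3) Every solution $y\ne x$ at distance at most $r$ from $x$ is α-dominated.*

*Then $\kappa_r>\alpha$ for suitable positive integer coefficients, with the same $X$ and $p$.*

*Proof:* The conditions are certified by finitely many strict inequalities. They survive a small perturbation to positive rational coefficients, followed by scaling. By (I1), $x$ is efficient. By (I2), there is another efficient solution. By (I3), $x$ is isolated in $\mathcal G_r(\alpha)$. □

## 3 Connectedness results for a fixed number of objectives

Scaling an objective does not change α-dominance. We denote the unit vectors of $\mathbb R^p$ by $e_k$.

### 3.1 Biobjective minimization problems

**Theorem 3.1** *Every biobjective minimization problem has $\kappa_1\le\rho$, and no smaller constant has this property.*

*Proof: Upper bound.* Let $x$ be efficient and scale so that $f(x)=(1,1)$. Let $z$ minimize $f_1+f_2$. Since the supported solutions are connected, it suffices to join $x$ to $z$ in $\mathcal G_1(\rho)$, and we may assume that $x$ is not supported. As $x$ is efficient, we may then number the objectives so that $f(z)=(u,t)$ with $u>1$. Put $v=u+t-1$, so that $t<v<1$.

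Suppose that $x$ and $z$ are not joined. Take $\theta$ and $y$ from Lemma 2.2 and write $Y_k=f_k(y)$. Every feasible solution has objective sum at least $1+v$, and at least one of its objectives is at least 1. Hence we always have
$$Y_1+Y_2>\rho(1+v),\qquad \max\{Y_1,Y_2\}>\rho. \tag{2}$$
Since $\mathbb E(Y_1+Y_2)=2-\theta(1-v)$, it follows that
$$\rho v+\theta(1-v)<2-\rho. \tag{3}$$

Moreover, $v>\rho-1$. Otherwise $y\subseteq x\cup z$ gives $Y_2\le1+t\le\rho$. Then $Y_1>\rho$ always holds by (2), although $\mathbb EY_1\le u\le1+v\le\rho$.

Let $\gamma=\rho(1-v)/(\rho-1)$. By (3) we have $\rho v<1$, and thus $\gamma>1$. We claim that
$$Y_1+\gamma\max\{Y_2-1,0\}\ge\rho. \tag{4}$$
This is clear if $Y_1>\rho$. Otherwise $Y_2>\rho$, and by (2) the left-hand side is at least
$$\rho(1+v)-1+(\gamma-1)(Y_2-1)\ \ge\ \rho(1+v)-1+(\gamma-1)(\rho-1)=\rho .$$

Now $\max\{Y_2-1,0\}\le f_2(y\setminus x)$, and the latter has expectation $\theta f_2(z\setminus x)\le\theta t$. Taking expectations in (4) gives
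$$\rho-1\le\theta(u-1)+\gamma\theta t\le\gamma\theta v,$$
that is, $\theta(1-v)\ge(\rho-1)^2/(\rho v)$. The function $s+(\rho-1)^2/s$ increases for $s\ge\rho-1$, and $\rho v>\rho(\rho-1)$. Therefore
$$\rho v+\theta(1-v)\ \ge\ \rho(\rho-1)+\frac{\rho-1}{\rho}=2-\rho,$$
where the equality is equivalent to $\rho^3=\rho+1$. This contradicts (3).

*Lower bound.* Let $1\le\alpha<\rho$. The identities $\rho^5=\rho^4+1$ and $\rho^4=\rho^2+\rho$ show that both $1+\sigma^2$ and $(1-\sigma)/\sigma^2$ equal $\rho$ at $\sigma=\rho^{-2}$. So there are a rational $\sigma=h/n\in(0,1)$ and $\delta>0$ with
$$\alpha(1+\delta)<1+\sigma^2,\qquad \alpha\sigma^2<1-\sigma. \tag{5}$$

For $k\in\{1,2\}$ let $k'=3-k$. For each $k$, the ground set contains

- a set $A_k$ of $n$ elements, each of cost $e_k/n$,
- a set $B_k$ of $n$ elements, each of cost $\sigma e_k/n$,
- an element $b_k$ of cost $(1-\sigma+\delta)e_k+\sigma^2e_{k'}$.

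The feasible solutions are listed below. Here $k\in\{1,2\}$, and $S\subseteq A_{k'}$ and $R\subseteq B_k$ range over all subsets of size $h$.

| Solution | $f_k$ | $f_{k'}$ |
|---|---|---|
| $x=A_1\cup A_2$ | $1$ | $1$ |
| $z^k=B_k\cup\{b_k\}$ | $1+\delta$ | $\sigma^2$ |
| $y^k=A_{k'}\cup\{b_k\}$ | $1-\sigma+\delta$ | $1+\sigma^2$ |
| $y^{k,S,R}=(x\setminus S)\cup R$ | $1+\sigma^2$ | $1-\sigma$ |

Conditions (I1) and (I2) can be read off the table. Let $\bar y^k$ be the average of the incidence vectors $y^{k,S,R}$. Comparing coordinates gives
$$x+\sigma z^k=\bar y^k+\sigma y^k.$$
Thus an inner point of $[x,z^k]$ is a convex combination of other vertices, and $z^k$ is not adjacent to $x$. By (5), $y^k$ is α-dominated by $z^{k'}$, and $y^{k,S,R}$ is α-dominated by $z^k$. This proves (I3) for $r=1$. □

For example, $\sigma=4/7$ already works for every $\alpha<21/16=1.3125$.

### 3.2 Maximization problems

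**Theorem 3.2** *Every maximization problem with $p$ objectives has $\kappa_1\le p$, and no smaller constant has this property.*

*Proof: Upper bound.* Fix an efficient maximizer $z$ of $f_1$. Suppose that an efficient solution $x$ is not joined to $z$ in $\mathcal G_1(p)$. Scale so that $f(x)=(1,\dots,1)$, put $M=f_1(z)\ge1$, and take $\theta$ and $y$ from Lemma 2.2.

Every feasible solution has $f_1\le M$ and has some objective at most 1. Hence $f_1(y)<M/p$ and $\min_kf_k(y)<1/p$. Let $\pi$ be the probability that $f_1(y)\ge1/p$. On this event some $k\ge2$ has $f_k(y)<1/p$, and so $f_k(x\setminus y)>1-1/p$. Consequently,
$$\pi\,\frac{p-1}{p}\le\sum_{k=2}^p\mathbb Ef_k(x\setminus y)=\theta\sum_{k=2}^pf_k(x\setminus z)\le(p-1)\theta .$$
So $\pi\le p\theta$, which leads to the contradiction
$$1+\theta(M-1)=\mathbb Ef_1(y)\le\frac1p+\pi\,\frac{M-1}{p}\le\frac1p+\theta(M-1).$$

*Lower bound.* Let $1\le\alpha<p$. Choose $t<1<M$ with $t>\alpha/p$ and $M>\alpha(1+M/p)$. The ground set consists of disjoint sets $A_j$ and $B^k_j$ of $p$ elements each, for $1\le j,k\le p$. Each element of $A_j$ has profit $e_j/p$. Each element of $B_j^k$ has profit $Me_j/p$ if $j\ne k$, and $te_j/p$ if $j=k$.

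The feasible solutions are $x=\bigcup_jA_j$, the sets $z^k=\bigcup_jB^k_j$, and all $(k,j)$-hybrids for $1\le j,k\le p$. A *$(k,j)$-hybrid* consists of $x\setminus A_j$, one element of $A_j$, and one element of each $B_i^k$ with $i\ne j$.

Such a hybrid has value $1/p$ in objective $j$ and at most $1+M/p$ in the others. So it is α-dominated by $z^j$. Conditions (I1) and (I2) hold because $1/p<1$ and $t<1<M$.

Fix $k$, and choose $j$ and then a $(k,j)$-hybrid uniformly at random. Each element of $x$ is absent with probability $(p-1)/p^2$, and each element of $z^k$ is present with the same probability. The expected hybrid is therefore an inner point of $[x,z^k]$. So $z^k$ is not adjacent to $x$, which proves (I3) for $r=1$. □

### 3.3 The traveling salesman problem

Billera and Sarangarajan (1996) showed that every 0/1-polytope is affinely equivalent to a face of an asymmetric traveling salesman polytope. We need a version that preserves nonnegative coefficients, and so we include a proof. Its last step uses the familiar exclusive-or gadget of Hamiltonian cycle reductions.

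**Lemma 3.1** *For every feasible family $X$ on $E=\{1,\dots,d\}$ there is a digraph $H$ whose Hamiltonian cycles correspond bijectively to the solutions $x\in X$. Under this bijection, every arc indicator is one of the functions $1$, $x_e$, $1-x_e$, and every $x_e$ occurs.*

*Proof:* For each $e\in E$ take two nodes joined by two parallel arcs, labeled "$x_e=1$" and "$x_e=0$". For each $v\in\{0,1\}^E\setminus X$ and each $e$ take a *junction* $J(v,e)$ with inputs $i_0,i_1,i_2$ and outputs $o_0,o_1,o_2$. It has straight arcs $(i_j,o_j)$ labeled "$x_e=v_e$" and shifted arcs $(i_j,o_{j+1})$ labeled "$x_e\ne v_e$", with indices modulo 3.

Unlabeled arcs string the $d$ node pairs and all junctions into one ring, entering each junction at $i_0$ and leaving it at $o_0$. Further unlabeled arcs lead from $o_1$ of $J(v,e)$ to $i_1$ of $J(v,e+1)$, and from $o_2$ of $J(v,e)$ to $i_2$ of $J(v,e-1)$, with indices modulo $d$.

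For $x\in\{0,1\}^E$, the unlabeled arcs and the arcs with true labels form a cycle cover $C(x)$. If $x\notin X$, the junctions $J(x,e)$ are all straight, and their nodes $i_1,o_1$ form a subtour. If $x\in X$, every $v$ has a shifted junction. At each such junction the ring makes a detour: it runs forward to the cyclically next shifted junction of $v$, runs back, and resumes at $o_0$ of the junction where it left. These detours cover all remaining nodes. Thus $C(x)$ is Hamiltonian if and only if $x\in X$.

It remains to exclude other Hamiltonian cycles. Each of them uses all unlabeled arcs and exactly one arc of each parallel pair. It is therefore enough to require, for each junction arc $(s,t)$ and the oppositely labeled arc $(s',t')$ of the parallel pair, that exactly one of the two is used.

To this end, replace the two arcs by the paths $s,g_1,g_2,g_3,t$ and $s',g_3,g_2,g_1,t'$ through three new nodes. The new arcs inherit the labels. A Hamiltonian cycle must visit $g_2$, so it uses exactly one of these paths. In later replacements, $(s',g_3)$ plays the role of $(s',t')$. □

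**Corollary 3.1** *The bounds of Theorems 3.1 and 3.2 are best possible for the traveling salesman problem on a given digraph. The bound $\rho$ is also best possible on complete digraphs.*

*Proof:* Apply Lemma 3.1 to the examples above. Put $c(e)$ on one arc with indicator $x_e$, and zero on the other arcs of $H$. The bijection extends to an affine isomorphism of the polytopes that preserves $f$. So it preserves (I1)–(I3).

For minimization, add the missing arcs with very large costs in both objectives. The tours of $H$ form a face of the new polytope, and every other tour is α-dominated by the tour corresponding to $x$. Lemma 2.3 applies in all cases. □

## 4 Connectedness results for problems with bounded cardinality

In the examples of this section, the ground set is divided into $m$ baskets. Basket $i$ contains a distinguished element $a_i$, and $x=\{a_1,\dots,a_m\}$. All other elements are called *items*. The arguments apply to each of two feasible families:

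- All sets with exactly one element from each basket. These are the multiple choice knapsacks with equal weights. They are also the spanning trees, and the $s$-$t$-paths, in a chain of $m$ bundles of parallel edges.
- All sets with exactly $m$ elements. These are the knapsacks with fixed cardinality.

We call these the *basket problems*. In both families adjacent solutions differ by one exchange. So a solution $y\neq x$ at distance at most $r$ from $x$ contains between 1 and $r$ items.

### 4.1 Minimization problems

**Theorem 4.1** *Let $q\ge2$ and $r\ge1$. A minimization problem whose feasible solutions have at most $qr$ elements has $\kappa_r\le\alpha_q$. If the number of objectives is unrestricted, this is best possible for each basket problem with $m=qr$.*

For the upper bound we split a solution into $q$ blocks and remove them according to a schedule. The schedule is obtained from a greedy expansion in a non-integer base (Rényi, 1957). Brackets $[\,\cdot\,]$ denote the indicator of a statement.

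**Lemma 4.1** *Let $\alpha=\alpha_q$, $T=1/(\alpha-1)$ and $\tau=T-1$. There is a sequence $s_1,s_2,\dots$ in $\{1,\dots,q\}$ such that the numbers $D_i^n=\sum_{j\ge1}\alpha^{-j}[s_{n+j}=i]$ satisfy*

*(a) $D_i^0\ge\tau$ for all $i$;*

*(b) $D_1^n+\dots+D_i^n\ge i\tau$ for all $i$ and all $n\ge0$.*

*Proof:* Note that $\sum_iD_i^n=T\le2$. Put $s_j=q+1-j$ for $j\le q-2$. Starting from $g_{q-2}=T/2$, set $s_{n+1}=2$ and $g_{n+1}=\alpha g_n-1$ if $\alpha g_n\ge1$. Otherwise set $s_{n+1}=1$ and $g_{n+1}=\alpha g_n$. All $g_n$ lie in $[0,1]$. Hence, for $n\ge q-2$,
$$D_2^n=g_n,\qquad D_1^n=T-g_n\ge\tau .$$

By (1), $D_1^0=D_2^0=\alpha^{2-q}T/2=(2-\alpha)T=\tau$. For $i\ge3$ we have $D_i^0\ge\alpha^{2-q}\ge\tau$. This proves (a), and summing (a) gives $T\ge q\tau$.

For $n\ge q-2$, the case $i=1$ of (b) was shown above, and for $i\ge2$ the sum equals $T$. For $n<q-2$ we have $D_i^n=\alpha^nD_i^0\ge\tau$ whenever $i\le q-n$, and for larger $i$ the sum in (b) again equals $T$. □

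*Proof of Theorem 4.1: Upper bound.* Use the notation of Lemma 4.1, and write $\|\cdot\|$ for the sum of the components of a vector. Let $z^*$ minimize $\|f\|$, and let $K$ be its component in $\mathcal G_r(\alpha)$.

Suppose that some efficient solution lies outside $K$. Choose such a solution $x$ with $\|f(x)\|$ minimal. Partition $x$ into possibly empty blocks $A_1,\dots,A_q$ of size at most $r$, numbered so that $\|f(A_1)\|\ge\dots\ge\|f(A_q)\|$.

We claim that for every $z\in K$ and every $i$ there is an efficient solution $z'$ with
$$\alpha f(z')<f(x\setminus A_i)+f(z). \tag{6}$$
By Lemma 2.1, some solution $y\subseteq(x\setminus A_i)\cup z$ has distance at most $r$ from $x$. Join $y$ to $z$ by an edge path in $F(y,z)$. All its vertices are subsets of $(x\setminus A_i)\cup z$. Since $x\notin K$, one of them is α-dominated, and this gives (6).

Define
$$U^n=\sum_{j\ge1}\alpha^{-j}f(x\setminus A_{s_{n+j}})=f(x)-\sum_{i=1}^q(D_i^n-\tau)f(A_i).$$
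Then $\alpha U^n=f(x\setminus A_{s_{n+1}})+U^{n+1}$. Property (a) gives $U^0\le f(x)$. Property (b), the ordering of the blocks and summation by parts give $\|U^n\|\le\|f(x)\|$ for all $n$.

Apply (6) with $z=z^*$ and use $\|f(z')\|\ge\|f(z^*)\|$. This yields $\|f(z^*)\|<T\|f(x\setminus A_i)\|$ for all $i$, and hence $\|f(z^*)\|<\|U^n\|$ for all $n$.

Fix $N$ and put $z^N=z^*$. For $n=N-1,\dots,0$, obtain $z^n$ from (6) with $z=z^{n+1}$ and $i=s_{n+1}$. By downward induction,
$$\|f(z^n)\|<\|U^n\|\le\|f(x)\|,\qquad f(z^n)\le U^n+\alpha^{n-N}f(z^*).$$
The first inequality and the choice of $x$ ensure that $z^n\in K$, so each step is legitimate.

We arrive at $f(z^0)\le f(x)+\alpha^{-N}f(z^*)$. Since $X$ is finite, this implies $f(z^0)\le f(x)$ for large $N$. Together with $\|f(z^0)\|<\|f(x)\|$, it contradicts the efficiency of $x$.

*Lower bound.* Now let $1<\alpha<\alpha_q$ and $m=qr$. As $L\to\infty$, the number
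$$\mu=\sum_{j=1}^{q-2}\alpha^{-j}+\frac12\sum_{j=q-1}^{L}\alpha^{-j}$$
tends to $(1-\alpha^{2-q}/2)/(\alpha-1)$. This limit exceeds 1 because $\alpha^{q-2}(2-\alpha)>1/2$. Fix $L\ge q$ and $\eta>0$ with $\mu>1+m\eta$.

The items record the last $L$ moves, in the manner of a de Bruijn graph. Let $\Gamma$ be the set of pairs $(S,i)$, where $S$ is a set of $r$ baskets and $i$ is any basket. An item is a pair $b=(t,h)$ with $t\in\mathbb Z_L$ and $h\in\Gamma^{\mathbb Z_L}$. Writing $h_j=(S_j,i_j)$, we place $b$ in basket $i_t$.

There is one objective $(\ell,w)$ for each basket $\ell$ and each $w\in\Gamma^{\mathbb Z_L}$. Let $k(b,w)$ be the largest $k\in\{0,\dots,L\}$ such that $h_{t-j}=w_{t-j}$ for $0\le j<k$. The costs are
$$c_{\ell,w}(a_i)=[i=\ell]+\eta,\qquad c_{\ell,w}(b)=\sum_{j=0}^{k(b,w)-1}\alpha^{-j-1}[\ell\notin S_{t-j}].$$
Every objective has value $1+m\eta$ at $x$.

To verify (I1), take an item $b=(t,h)$ and put $w=h$, so that $k(b,w)=L$. The $q-2$ sets $S_{t-j}$ with $0\le j<q-2$ miss at least $2r$ baskets. Choose $\ell$ uniformly among $2r$ of these. Each remaining set misses $\ell$ with probability at least $1/2$. So $c_{\ell,w}(b)\ge\mu$ for some $\ell$. Every solution other than $x$ contains an item, and (I1) follows.

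For (I3), let $y\neq x$ have distance at most $r$ from $x$. Choose an item $b=(t,h)\in y$ and a set $S$ of $r$ baskets containing all $i$ with $a_i\notin y$. Let $b^i=(t+1,h^i)$, where $h^i$ arises from $h$ by overwriting position $t+1$ with $(S,i)$. Then $z=\{b^1,\dots,b^m\}$ has one item in each basket.

Fix an objective $(\ell,w)$. At most one $i$ has $k(b^i,w)\ge1$, and for this $i$ we have $k(b,w)\ge k(b^i,w)-1$. Therefore
$$\alpha f_{\ell,w}(z)\le[\ell\notin S]+c_{\ell,w}(b)<f_{\ell,w}(y).$$
The last inequality is strict because $y$ contains at least $m-r\ge1$ elements of $x$, each contributing an additional $\eta$. So $z$ α-dominates $y$.

Finally, $f_{\ell,w}(z)=0$ whenever the first entry of $w_{t+1}$ differs from $S$. This gives (I2). □

For instance, minimum weight bases of matroids of rank $m\ge2$ with single exchanges have worst-case factor exactly $\alpha_m$. If half of the elements of a basis of even size may be exchanged at once, the worst-case factor is still $3/2$.

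### 4.2 Maximization problems

The example for maximization uses the following result of Anbalagan et al. (2015), which rests on a theorem of Haight (1973). We state it with the arcs reversed.

**Proposition 4.1 (Anbalagan et al. (2015))** *For all positive integers $L$ and $r$ there is a finite digraph without directed cycles of length less than $L$ in which every set of at most $r$ vertices has a common out-neighbor.*

For $r=1$, a long directed cycle suffices.

**Theorem 4.2** *Let $1\le r<m$. A maximization problem whose feasible solutions have at most $m$ elements has $\kappa_r\le m/r$. If the number of objectives is unrestricted, this is best possible for each basket problem.*

*Proof: Upper bound.* Fix an efficient maximizer $z$ of $f_1$. Let $A$ consist of the $\min\{r,|z|\}$ elements of $z$ with the largest first coefficients. Then $f_1(A)\ge(r/m)f_1(z)$, so every solution containing $A$ is $(m/r)$-efficient. By Lemma 2.1, every efficient solution is within distance $r$ of a solution $y\supseteq A$. All vertices of $F(y,z)$ contain $A$, so $y$ is joined to $z$ in $\mathcal G_r(m/r)$.

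*Lower bound.* Let $1\le\alpha<m/r$. Choose $\gamma$ with $\alpha r/m<\gamma<1$. Then choose $L$ and $M\ge2$ such that
$$m^m\gamma^L\le1,\qquad (m\gamma-\alpha r)M\ge\alpha. \tag{7}$$
Take a digraph from Proposition 4.1 and call its vertices *colors*. A *type* is a pair of a color and a basket.

For each basket $\ell$ and each nonempty set $R$ of at most $r$ types, create a *group* $z_{\ell,R}$ of $m$ new items, one in each basket. All items of the group receive the same color, a common out-neighbor of the colors occurring in $R$. Each item thus has a type.

There is one objective $f_w$ for each feasible solution $w\ne x$. We first select a basket $\ell_w$ and a set $N_w$ of items:

- If $w$ is a group $z_{\ell,R}$, let $\ell_w=\ell$. Let $N_w$ consist of $w$ and all items with a type in $R$.
- Otherwise, choose $\ell_w$ with $a_{\ell_w}\notin w$, and let $N_w=w\setminus x$.

Since $r<m$, in both cases at most $m$ colors occur in $N_w$, and every group other than $w$ has an item outside $N_w$.

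Put $\omega(g)=m\gamma$ if the color $g$ occurs in $N_w$, and $\omega(g)=\gamma$ otherwise. By (7), the product of $\omega$ along any directed cycle is at most 1. Hence
$$v(g)=M\max\{\omega(g_1)\cdots\omega(g_j):\ g_0\to g_1\to\dots\to g_j=g\text{ is a walk},\ j\ge0\}$$
is well defined. It satisfies $v(g)\ge M$, and $v(g)\ge\omega(g)v(g')$ for every arc $g'\to g$.

In objective $w$, the element $a_{\ell_w}$ has profit 1, and an item of color $g$ outside $N_w$ has profit $v(g)$. All other elements have profit 0. Then $f_w(w)=0<1=f_w(x)$, which gives (I1). Every group other than $w$ has profit at least $M>1$, which gives (I2).

Let $y\ne x$ have distance at most $r$ from $x$. Choose $\ell$ with $a_\ell\notin y$, let $R$ be the set of types of the items in $y$, and put $z=z_{\ell,R}$. We show that $f_w(z)\ge\alpha f_w(y)$ for all $w$.

If $w=z$, then $f_w(y)=0$. Otherwise, let $g$ be the color of $z$, and let $g'$ be a color occurring in $R$ with the largest value of $v$. If $g$ occurs in $N_w$, then $f_w(z)\ge v(g)$. If it does not, then $f_w(z)=mv(g)$. Since $g'\to g$ is an arc, both cases and (7) give
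$$f_w(z)\ \ge\ m\gamma\,v(g')\ \ge\ \alpha\,(1+r\,v(g'))\ \ge\ \alpha f_w(y).$$

Finally, add $\eta\in(0,1/m)$ to every profit of every item. This preserves (I1) and (I2). In each objective $z$ gains $m\eta$, while $y$ gains at most $r\eta<m\eta/\alpha$. Thus $z$ now α-dominates $y$, and (I3) holds. □

## 5 Conclusion and further research directions

For positive coefficients, the non-connectedness found by Gorski et al. (2011) has a precise extent. In biobjective problems, connectedness is always restored by admitting solutions dominated by at most the factor $\rho$ for minimization, or 2 for maximization. Neither factor can be lowered. With many objectives the two senses behave differently: minimization always needs a factor below 2, while for knapsacks of cardinality $m$ with single exchanges, maximization can require a factor arbitrarily close to $m$.

The following questions are not settled here.

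- The biobjective constants are sharp for the traveling salesman problem. They may be smaller for biobjective path, tree, assignment and knapsack problems.
- We do not know the exact constant for minimization with a fixed number $p\ge3$ of objectives.
- If $m>2r$ is not a multiple of $r$, Theorem 4.1 only places the minimization constant between $\alpha_{\lfloor m/r\rfloor}$ and $\alpha_{\lceil m/r\rceil}$.
- Our results guarantee that a search reaches all efficient solutions. They do not bound the number of other solutions it visits.
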